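# Powered Stochastic Optimization Learns Sparse Features Faster than Every Low-Memory Linear Streaming Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Powered stochastic gradient descent (pbSGD) raises the magnitude of each coordinate of a stochastic gradient to a power $\gamma\in[0,1)$. It is reported to train models faster than stochastic gradient descent (SGD), but existing guarantees do not explain a large speedup. This work proves that the speedup can be an arbitrarily large power of the dimension $d$, and even exponential in $d$. We study binary classification with Gaussian inputs, where the label depends on one $s$-sparse direction through an arbitrary link with information exponent $k\ge3$. If no coordinate of the direction dominates, pbSGD on a ReLU neuron recovers it from $O(ds^{k-2}\log^2d)$ samples. This holds for every $\gamma\in[0,1)$ and every fixed mini-batch size. In contrast, every one-pass method that combines gradients linearly and stores at most $\sqrt d$ vectors needs $\Omega(d^{k/2})$ samples. The lower bound is unconditional. It allows any loss, momentum, variance reduction, and any learning rate computed from inner products. For a periodic link, the gap grows to $O(d^{2+\gamma})$ against $e^{\Omega(d)}$.

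**Keywords:** Powerball function, stochastic optimization, single-index model, lower bound, non-convex optimization

## 1. Introduction

Training a model on $n$ examples usually means solving

$$\min_{w\in\mathbb R^d} f(w)=\frac1n\sum_{i=1}^n f_i(w), \tag{1}$$

where $f_i$ is the possibly non-convex loss on the $i$-th example. SGD is the standard solver. Many of its refinements take linear combinations of stochastic gradients. Examples are momentum, variance reduction (Johnson and Zhang, 2013; Nguyen et al., 2017; Fang et al., 2018) and the learning rate of Barzilai and Borwein (1988), abbreviated BB.

Powered stochastic optimization (PSO) instead applies the Powerball function $\sigma_\gamma(v)=\operatorname{sign}(v)|v|^\gamma$ to each coordinate (Yuan et al., 2019; Zhou et al., 2020). The case $\gamma=0$ is signSGD (Bernstein et al., 2018). Yang (2023) combined this transform with variance reduction and BB learning rates, and regarded it as a separate source of acceleration. This raises a basic question. Can the transform give a large speedup that the linear techniques cannot reproduce?

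Worst-case theory for smooth functions leaves little room for one. In the Euclidean norm, unpowered methods already attain the oracle lower bounds (Arjevani et al., 2023; Peng et al., 2026). Passing to another $\ell_p$-norm changes the bounds by at most a fixed power of $d$.

We therefore turn to a standard model of non-convex feature learning. The input $x$ is Gaussian, and the label $y\in\{\pm1\}$ satisfies $\mathbb E[y\mid x]=g(\theta\cdot x)$ for an unknown unit vector $\theta$. The degree $k$ of the first nonzero Hermite coefficient of the link $g$ is called the information exponent. It measures how flat the loss is near a random starting point.

### 1.1 Our Contributions

We answer the question affirmatively, for every $\gamma\in[0,1)$.

- We prove that pbSGD recovers an $s$-sparse direction with no dominant coordinate from $O(ds^{k-2}\log^2d)$ samples (Theorem 1). For fixed $s$, this is nearly linear in $d$ whatever the value of $k$. If $k$ is odd and the nonzero entries have equal magnitude, $O(s^k\log d)$ samples suffice to read off $\theta$ exactly, up to sign (Theorem 2).

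- We prove that every one-pass linear method storing $r$ vectors needs $\Omega(\min\{d^{k/2},(d/r)^k\})$ samples to reach a constant correlation with $\theta$ (Theorem 3). The method may use exact arithmetic, unlimited scalar memory and unlimited computation. Thus pbSGD is polynomially faster than all such methods with $r\le\sqrt d$ whenever $s\le d^{1/2-\Omega(1)}$.

- We give a link on which pbSGD needs $O(d^{2+\gamma})$ samples, while linear methods need $e^{\Omega(d)}$ even if they store a small constant times $d$ vectors (Theorem 4).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $w\cdot v$ for the inner product, and $w_J$ for the restriction of $w$ to a set $J$ of coordinates. We set $\sigma_\gamma(0)=0$. The symbols $c,C$ denote positive constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$.

Let $\varphi$ be the standard Gaussian density and $\mathrm{He}_a$ the monic Hermite polynomial of degree $a$. For a function $F$, put $\hat F_a=\int F\,\mathrm{He}_a\,\varphi$. Let $z,z'$ be standard Gaussians with correlation $\kappa$. Then $\mathbb E[\mathrm{He}_a(z)\mid z']=\kappa^a\mathrm{He}_a(z')$. Consequently, if $F$ is orthogonal to all polynomials of degree less than $a$,

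$$\big\|\mathbb E[F(z)\mid z']\big\|_{L^2}\le|\kappa|^a\|F\|_{L^2}. \tag{2}$$

### 1.3 Organization of the Work

Section 2 reviews related work. Section 3 analyzes pbSGD, and Section 4 proves the lower bound for linear methods. Section 5 gives the exponential separation. Section 6 concludes.

## 2. Related Work

Ben Arous et al. (2021) introduced the information exponent and showed that online SGD with small steps needs about $d^{k-1}$ samples when $k\ge3$. Damian et al. (2023) reached about $d^{k/2}$ by smoothing the loss. Transforming the labels can replace $k$ by the smaller generative exponent, which governs statistical-query lower bounds (Damian et al., 2024). Reusing samples or raising the learning rate can perform such a transformation implicitly (Arnaboldi et al., 2024; Lee et al., 2024; Tsiolis et al., 2025). Every function of a binary label is affine, so the two exponents coincide here. Our speedup comes from the action of $\sigma_\gamma$ on the input coordinates.

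Sparsity is known to help algorithms that are designed for it. Testing coordinates one at a time is familiar from sparse principal component analysis (Johnstone and Lu, 2009). Vural and Erdogdu (2024) use pruning to learn sparse features. For $s=o(\sqrt d)$, Chen et al. (2025) obtain $\widetilde O(s^k)$ samples with weight perturbations tailored to sparsity, and prove a matching statistical-query lower bound. Kou et al. (2024) analyze a sign method for Boolean parities. We do not improve on the best specialized estimators. We show that a general-purpose optimizer, started from a dense random point, removes the exponent $k$ from the dependence on $d$.

The use of rotational symmetry in lower bounds goes back at least to Ng (2004). Shamir (2018) proved that periodic targets are hard to learn from approximate gradients, and Abbe and Boix-Adserà (2022) derived symmetry-based bounds for noisy gradient methods. Barzilai and Shamir (2026) give lower bounds for vanilla SGD outside the statistical-query framework. Dudeja and Hsu (2024) treat algorithms with a bounded number of memory bits on related problems. Theorem 3 needs neither added noise nor a bound on precision, and it permits arbitrary adaptive coefficients.

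## 3. Powered Stochastic Optimization with Small Mini-Batches

For a mini-batch $S$ of $b$ examples, let $\nabla f_S=\frac1b\sum_{i\in S}\nabla f_i$. The pbSGD iteration is

$$w_{t+1}=w_t-\eta\,\sigma_\gamma\big(\nabla f_{S_t}(w_t)\big). \tag{3}$$

We make one pass over the data and train a ReLU neuron with output sign $\alpha\in\{\pm1\}$ and fixed bias $\beta>0$:

$$f_i(w)=-\alpha y_i\max\{w\cdot x_i+\beta,0\}. \tag{4}$$

**Algorithm 1** pbSGD with a stopping rule

> **Input:** power $\gamma$, mini-batch size $b$, learning rate $\eta$, bias $\beta$, radius $R$.
>
> 1. Draw $\alpha$ uniformly from $\{\pm1\}$ and $w_0$ uniformly from the unit sphere.
> 2. For $t=0,1,\dots$, take $b$ fresh examples and apply (3).
> 3. Stop at the first time $\tau$ with $\|w_\tau-w_0\|\ge R$.
>
> **Return:** $\theta_{\rm out}=(w_\tau-w_0)/\|w_\tau-w_0\|$.

**Remark 1:**

(i) Consider a two-layer ReLU network with fixed output weights and biases, trained with the hinge loss. As long as all margins stay below one, each hidden neuron follows (3) and (4), up to a rescaling of $\eta$.

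(ii) Write $m=\theta\cdot w$, which is initially of order $d^{-1/2}$. The mean SGD step in coordinate $j$ has leading term $\theta_jm^{k-1}$. The Powerball function adds terms $\theta_j^am^{k-a}$ for all odd $a\le k$, and these are much larger when $|\theta_j|\gg|m|$. The proof shows that their coefficients all have the same sign, so they do not cancel as $m$ grows.

### 3.1 Convergence Analysis of pbSGD

**Assumption 1.** *The examples are independent, with $x\sim N(0,I_d)$, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=g(\theta\cdot x)$. Here $\|\theta\|=1$ and $g:\mathbb R\to[-1,1]$ is measurable.*

**Assumption 2.** *For some $k\ge3$, we have $\hat g_0=\dots=\hat g_{k-1}=0$ and $\hat g_k\ne0$.*

**Assumption 3.** *The support $J$ of $\theta$ has at most $s\le d$ elements, and $\|\theta\|_\infty\le K/\sqrt s$.*

The condition $\hat g_0=0$ says that the classes are balanced. It can be arranged by randomly flipping some majority labels, which multiplies the other coefficients by a positive constant. Links satisfying Assumption 2 exist for every $k$. One example is a small multiple of $\mathbf 1_{[-1,1]}/\varphi$ times the $k$-th Legendre polynomial.

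In this section we fix $\gamma\in[0,1)$, $b\ge1$ and $0<\beta\le k^{-1/2}$. Constants may depend on $g,\gamma,b,\beta,K$, but not on $d,s,\theta$ or the accuracy $\varepsilon$.

We first compute the mean direction $D(w)=-\mathbb E\,\sigma_\gamma(\nabla f_S(w))$. Let $(z_i,u_i,\xi_i)$, $i\le b$, be independent centered Gaussian triples with unit variances and

$$\mathbb Ez_i\xi_i=p,\qquad \mathbb Eu_i\xi_i=q,\qquad \mathbb Ez_iu_i=m.$$

Generate $y_i$ from $z_i$ through $g$, and define

$$\Phi_\lambda(p,q,m)=\mathbb E\,\sigma_\gamma\Big(\frac\alpha b\sum_{i=1}^by_i\mathbf 1\{u_i>-\lambda\}\xi_i\Big).$$

Then

$$D(w)_j=\Phi_{\beta/\|w\|}\Big(\theta_j,\frac{w_j}{\|w\|},\frac{\theta\cdot w}{\|w\|}\Big). \tag{5}$$

Put $\psi(u)=\mathbf 1\{u>-\lambda\}$, and write $\hat\sigma_a$ for the Hermite coefficients of $\sigma_\gamma$.

**Lemma 1.** *Under Assumptions 1 and 2, for $|p|,|q|,|m|<1/10$,*

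$$\Phi_\lambda(p,q,m)=\sum_{a,e,l\ge0}\delta_{a,e,l}\,p^aq^em^l,\qquad|\delta_{a,e,l}|\le C\,10^{a+e+l},$$

*uniformly in $\lambda$. A coefficient vanishes unless $a+e$ is odd and $a+l\ge k$. If $a$ is odd and $a+l=k$, then*

$$\delta_{a,0,l}=\alpha\,b^{1-\gamma}\,\frac{\hat g_k\hat\sigma_a\hat\psi_l}{a!\,l!}\,\mathbb E(1+N)^{(\gamma-a)/2},\qquad N\sim\mathrm{Bin}(b-1,\hat\psi_0). \tag{6}$$

*For $0<\lambda\le\sqrt{2/k}$, all coefficients in (6) are nonzero and have the sign of $(-1)^{\lfloor(k-1)/2\rfloor}\alpha\hat g_k$.*

**Proof** *Convergence.* The parameters $p,q,m$ enter only through the Gaussian density of each triple, whose covariance we call $\Sigma$. For complex parameters of modulus at most $1/10$, we have $\|\Sigma^{-1}-I\|\le1/4$ and $|\det\Sigma-1|<1/10$. The rest of the integrand is bounded by $1+\sum_i|\xi_i|$. Hence $\Phi_\lambda$ extends to a bounded holomorphic function, and Cauchy's estimates give the series. Replacing every $\xi_i$ by $-\xi_i$ shows that $a+e$ must be odd.

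*Low-order terms.* Let $G_i=\mathbb E[g(z_i)\mid u_i,\xi_i]$. The variance $\kappa^2$ of $\mathbb E[z_i\mid u_i,\xi_i]$ is at most $2(p^2+m^2)$, and (2) gives $\|G_i\|_{L^2}\le\kappa^k$. Let $V$ denote the powered average in the definition of $\Phi_\lambda$. Let $\mathbb E_0$ denote expectation when the labels are independent uniform signs. Since $\mathbb E_0V=0$, independence and the Cauchy–Schwarz inequality give

$$\Phi_\lambda=\mathbb E_0\Big[V\prod_{i=1}^b(1+y_iG_i)\Big]=b\,\mathbb E_0[Vy_1G_1]+O(\kappa^{2k}).$$

This is $O((|p|+|m|)^k)$ for every small $q$. All coefficients with $a+l<k$ therefore vanish.

*Leading terms.* For $q=0$, the Hermite generating function gives the $L^2$ expansion

$$G_1=\sum_{a,l}\hat g_{a+l}\frac{p^am^l}{a!\,l!}\mathrm{He}_a(\xi_1)\mathrm{He}_l(u_1).$$

Under $\mathbb E_0$, the other $b-1$ examples contribute $\sqrt N Z$ to the sum inside $V$, where $Z$ is an independent standard Gaussian. If $\psi(u_1)=0$, then $V$ does not depend on $y_1$. For odd $a$ we also have $y_1\mathrm{He}_a(\xi_1)=\mathrm{He}_a(y_1\xi_1)$. Thus

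$$\mathbb E_0[Vy_1\mathrm{He}_a(\xi_1)\mathrm{He}_l(u_1)]=\alpha b^{-\gamma}\hat\psi_l\,\mathbb E\big[\sigma_\gamma(\xi_1+\sqrt NZ)\mathrm{He}_a(\xi_1)\big].$$

Conditioning on $N$ and $\xi_1+\sqrt NZ$ shows that the last expectation is $\hat\sigma_a\mathbb E(1+N)^{(\gamma-a)/2}$. This proves (6).

*Signs.* Integrate $x\sigma_\gamma'(x)=\gamma\sigma_\gamma(x)$ against $\mathrm{He}_a\varphi$, by parts on each half-line. This yields

$$\hat\sigma_{a+2}=(\gamma-a)\hat\sigma_a,\qquad\hat\sigma_1=\mathbb E|Z|^{1+\gamma}>0. \tag{7}$$

Since $\gamma<1$, every odd coefficient is nonzero and has sign $(-1)^{(a-1)/2}$.

Next, $\hat\psi_0>0$ and $\hat\psi_l=\mathrm{He}_{l-1}(-\lambda)\varphi(\lambda)$ for $l\ge1$. The zeros of $\mathrm{He}_j$ are real and symmetric. Comparing its two lowest terms shows that the sum of $x^{-2}$ over its positive zeros is $j/2$ for even $j$ and $(j-1)/6$ for odd $j$. For $j\le k-2$, there is thus no zero in $(0,\sqrt{2/k}]$. The signs near the origin now give $\operatorname{sign}\hat\psi_l=(-1)^{\lfloor l/2\rfloor}$ for $l\le k-1$. Finally, $(a-1)/2+\lfloor(k-a)/2\rfloor=\lfloor(k-1)/2\rfloor$ for odd $a$. ■

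Call $\alpha$ *favorable* if the coefficients in (6) are positive. Exactly one of its two values is favorable. Let $k'$ be the least odd $a$ with $\hat g_a\ne0$. If there is none, terms raised to the power $k'-1$ below are omitted.

**Lemma 2.** *Let $\alpha$ be favorable, and write $\Phi_\lambda(p,0,m)=pH(p,m)$. When $k$ is even, replace $(\theta,g(z))$ by $(-\theta,g(-z))$ if necessary, which leaves the data unchanged. There is $c_0>0$ such that, for $|p|,|q|,|m|\le c_0$ and $\lambda\in[0.9\beta,1.2\beta]$,*

$$H(p,m)\asymp|p|^{k'-1}+m(|p|+m)^{k-2}\quad\text{if }m\ge0, \tag{8}$$

$$|H(p,m)-H(0,m)|\le Cp^2(|p|+|m|)^{k-3}, \tag{9}$$

$$|\Phi_\lambda(p,q,m)-\Phi_\lambda(p,0,m)|\le C|q|(|p|+|m|)^k. \tag{10}$$

*If $k$ is odd, then $H(p,m)\asymp(|p|+|m|)^{k-1}$ for both signs of $m$.*

**Proof** Bounds (9) and (10) follow by summing the terms of Lemma 1 with $e=0$, $a\ge3$ and with $e\ge1$, respectively. The coefficients in (6) are continuous in $\lambda$, so they are bounded away from zero on the stated interval.

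Suppose $k$ is odd, so that $k'=k$. The part of $H$ of degree $k-1$ has positive coefficients and even exponents, and it contains both $p^{k-1}$ and $m^{k-1}$. The remainder is $O((|p|+|m|)^k)$. This proves the last claim and (8).

Suppose $k$ is even. The same reasoning gives

$$\frac{H(p,m)-H(p,0)}{m}\asymp(|p|+|m|)^{k-2}.$$

When $q=m=0$, the variable $u_i$ is independent of $y_i\xi_i$, and the law of $y_i\xi_i$ depends only on the odd part of $g$. If that part vanishes, then $H(p,0)=0$. Otherwise, apply (6) to the odd part with $a=k'$ and $l=0$. We obtain $H(p,0)=\delta'p^{k'-1}+O(|p|^{k'})$, where $\delta'$ is bounded away from zero and its sign does not depend on $\lambda$. The replacement in the statement reverses that sign and preserves $\hat g_k$. We may therefore take $\delta'>0$, which proves (8). ■

**Theorem 1.** *Under Assumptions 1–3, there are constants $c_*,c_{**},C>0$ with the following property. Let $0<\varepsilon\le1/2$, $R=c_*\varepsilon$, $s\ge R^{-8}$ and*

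$$0<\eta\le\frac{c_{**}\,\varepsilon^4}{s^{k/2-1}\,d\log d}.$$

*With probability at least $1/5$, Algorithm 1 stops within $Cs^{k/2-1}\eta^{-1}\log d$ iterations and*

$$(\theta_{\rm out}\cdot\theta)^2\ge1-\varepsilon^2.$$

*At the largest allowed learning rate, it uses $O(\varepsilon^{-4}ds^{k-2}\log^2d)$ samples.*

**Proof** Put $\rho=s^{-1/2}\le R^4$ and $m_t=\theta\cdot w_t$. We take $c_*$ small, which also makes $d\ge s$ large. Condition on the favorable value of $\alpha$, and orient $\theta$ as in Lemma 2.

*Initialization and noise.* With probability at least $0.48$,

$$\frac1{100\sqrt d}\le m_0\le\frac{10}{\sqrt d},\qquad\|(w_0)_J\|\le10\sqrt{s/d},\qquad\|w_0\|_\infty\le R. \tag{11}$$

Indeed, the probability of the first condition tends to a limit above $0.495$. The other two fail with probabilities at most $0.01$ and $3/(dR^4)$, by second and fourth moments.

Continue (3) beyond the stopping time, and write

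$$w_t=w_0+\eta\sum_{i<t}D(w_i)+M_t,$$

where $M_t$ is a martingale. Each coordinate of a powered gradient has conditional second moment at most one. Its inner product with $\theta$ has conditional second moment at most $3^b$. To see this, sum over the $3^b$ possible values of $(y_i\mathbf 1\{w\cdot x_i+\beta>0\})_{i\in S}$. For each fixed pattern, the coordinates of the powered average are independent and symmetric, with second moments at most one.

Set $T=\lceil2\log d/(c_1\eta\rho^{k-2})\rceil$, where $c_1\le1$ is the constant in (13) below. For small $c_{**}$ we have $3^b\eta^2T\le R^4/(100d)$. By Doob's inequality, with probability at least $0.97$, all $t\le T$ satisfy

$$|\theta\cdot M_t|\le R^2/\sqrt d,\qquad\|(M_t)_J\|\le R^2\sqrt{s/d},\qquad\|M_t\|\le R^2. \tag{12}$$

Including the choice of $\alpha$, these events have probability at least $0.45/2>1/5$. We assume them from now on.

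*Drift.* For $t<\tau$, we have $\big|\|w_t\|-1\big|\le R$, $|m_t|\le2R$ and $\|w_t\|_\infty\le2R$. Hence Lemma 2 applies in (5). Write $D(w_t)=F_t+E_t$, where $(F_t)_j=\theta_jH(\theta_j,m_t/\|w_t\|)$, and put

$$h(m)=\rho^{k'-1}+m(\rho+m)^{k-2}.$$

The coordinates with $|\theta_j|\ge\rho/2$ carry at least three quarters of $\|\theta\|^2$. If $m_t>0$, then (8)–(10) give

$$\theta\cdot F_t\ge2c_1h(m_t),\qquad\|F_t\|\le Ch(m_t),\qquad\|F_t^\perp\|\le C\rho^2(\rho+m_t)^{k-3}, \tag{13}$$

$$\|E_t\|\le C(\rho+m_t)^k\|(w_t)_J\|+Cm_t^k. \tag{14}$$

Here $\perp$ denotes the component orthogonal to $\theta$.

*Growth.* Let $P_t=\eta\sum_{i<t}h(m_i)$. We claim that, for $t\le\min\{\tau,T\}$,

$$m_t\ge m_0/2+c_1P_t,\qquad\rho\|(w_t)_J\|\le2300\,m_t. \tag{15}$$

This holds at $t=0$ by (11). Suppose it holds for all $i<t$. If $m_i\ge\rho$, then (14) and $\|w_i\|\le2$ give $\|E_i\|\le Cm_ih(m_i)$. If $m_i<\rho$, then (14) and (15) give $\|E_i\|\le C\rho h(m_i)$. In both cases,

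$$\|E_i\|\le CRh(m_i)\le c_1h(m_i). \tag{16}$$

Since $|\theta\cdot M_t|\le m_0/2$, summing the drift proves the first part of (15). For the second part, (11)–(13) and (16) give

$$\rho\|(w_t)_J\|\le1100\,m_0+C\rho P_t\le2300\,m_t.$$

This completes the induction.

As $h(m)\ge\rho^{k-2}m$, the quantity $m_0/2+c_1P_t$ grows by a factor of at least $1+c_1\eta\rho^{k-2}$ in each step. If $\tau>T$, we would get $m_T\ge dm_0/2>2R$, a contradiction. Hence $\tau\le T$.

*Direction.* For $t<\tau$, we have $h(m_t)\le1$ and $\eta\le m_t$. Thus (15) gives $P_{t+1}\le Cm_t$, and in particular $P_\tau\le CR$.

Apply $P_{t+1}\le Cm_t$ at the last $t<\tau$ with $m_t\le\sqrt\rho$. It shows that all steps with $m_t\le\sqrt\rho$ contribute at most $C\sqrt\rho$ to $\eta\sum_{t<\tau}\|F_t^\perp\|$. At every other step, (13) gives

$$\|F_t^\perp\|\le C(\rho/m_t)^2h(m_t)\le C\rho h(m_t).$$

Together with (12) and (16), this yields

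$$\|(w_\tau-w_0)^\perp\|\le C\sqrt\rho+C(\rho+R)P_\tau+R^2\le CR^2.$$

Since $\|w_\tau-w_0\|\ge R$, we conclude that $\|\theta_{\rm out}^\perp\|\le CR\le\varepsilon$. ■

Independent restarts raise the success probability. Their outputs can be compared on fresh data, because $y\,\mathrm{He}_k(v\cdot x)$ has mean $\hat g_k(v\cdot\theta)^k$ and variance at most $k!$ for every unit vector $v$.

At $s=d$, Theorem 1 gives the familiar order $d^{k-1}$ up to logarithms. At $\gamma=1$, the recursion (7) makes $\hat\sigma_a$ vanish for all $a\ge3$, and the gain from sparsity disappears. Formula (6) also shows that the term of degree $a$ weakens like $b^{-(a-1)/2}$ relative to the linear term. The effect therefore belongs to small mini-batches. It is not visible in analyses that let $b$ grow with the number of iterations, such as that of Yang (2023).

### 3.2 Support Recovery by pbSGD

For odd $k$, the support becomes visible long before the weights align with $\theta$.

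**Theorem 2.** *Let Assumptions 1–3 hold with odd $k$ and $K=1$, so that $\theta\in\{0,\pm s^{-1/2}\}^d$. There is a constant $C$ such that the following holds for $s\ge C$. Initialize as in Algorithm 1, and run (3) for $T=\lceil Cs^k\log d\rceil$ steps with $0<\eta\le1/(100dT)$. With probability at least $0.9$, the $s$ largest coordinates of $w_T-w_0$ in magnitude are those in $J$, and their signs determine $\theta$ up to a global sign.*

**Proof** Put $\rho=s^{-1/2}$. The expected length of the trajectory is at most $\eta T\sqrt d$. By Markov's inequality, with probability at least $0.97$, all $t\le T$ satisfy

$$\|w_t-w_0\|\le d^{-1/2},\qquad|\theta\cdot w_t|\le11\rho,\qquad\|w_t\|_\infty\le2d^{-1/8}.$$

Suppose $\alpha$ is favorable. Lemma 2 gives a constant $c'>0$ such that $\operatorname{sign}(\theta_j)D(w_t)_j\ge c'\rho^k$ for $j\in J$. For $j\notin J$, it gives $|D(w_t)_j|\le C'd^{-1/8}\rho^k\le c'\rho^k/4$. The other value of $\alpha$ reverses the sign of $D$.

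Coordinate $j$ of a powered gradient is bounded in magnitude by $1+\frac1b\sum_{i\in S}|(x_i)_j|$, so it is conditionally sub-Gaussian with an absolute constant. Martingale concentration and a union bound give

$$\frac{\|M_T\|_\infty}{\eta T}\le C'\sqrt{\frac{\log d}T}\le\frac{c'\rho^k}4$$

with probability at least $0.99$, once $C$ is large. The claim follows. ■

For $s=o(\sqrt d)$, this sample size matches the order of the statistical-query lower bound of Chen et al. (2025), up to logarithms.

## 4. Unpowered Stochastic Optimization with Variance Reduction and Adaptive Learning Rates

We now show that linear techniques cannot reproduce Theorem 1. The following template stores $r$ vectors and an unrestricted transcript of scalars.

**Algorithm 2** Linear method with memory $r$

> Draw $W_0\in\mathbb R^{d\times r}$ with independent standard Gaussian entries. Start the transcript with a random seed and $W_0^\top W_0$.
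>
> For $t=0,\dots,T-1$:
>
> 1. Receive a fresh example $(x_t,y_t)$.
> 2. Append $y_t$ and the Gram matrix of the columns of $[W_t,x_t]$ to the transcript.
> 3. Choose $C_t\in\mathbb R^{(r+1)\times r}$ as any measurable function of the transcript.
> 4. Set $W_{t+1}=[W_t,x_t]\,C_t$.

Let $\mathrm{ov}_t$ be the norm of the projection of $\theta$ onto the column space of $W_t$. It is the largest correlation with $\theta$ of any linear combination of the stored vectors.

**Remark 2:**

(1) Take any network whose first layer is fully connected and has width $M$, with any loss. The gradient for each first-layer neuron is a multiple of $x_t$, and the multiplier can be computed from the transcript. Deeper layers are part of the scalar memory and may be trained by any rule. Zero, Gaussian and spherical initializations of the first layer are all covered.

(2) With $r=O(M)$, the template covers mini-batches of any size, momentum, weight decay, norm clipping, and the one-pass versions of SVRG, SARAH and SPIDER. It also covers BB and all other learning rates computed from losses and inner products. An example may be reused for as long as it is stored.

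(3) The template excludes coordinatewise operations on the first layer, and it excludes a second pass over discarded data.

### 4.1 Lower Bound for Linear Methods

The idea is that the transcript is almost independent of the hidden correlations with $\theta$. The coefficients may then be treated as fixed in advance, and a fixed linear combination of almost centered variables stays small.

For standard Gaussians $z,z'$ with correlation $\kappa$, and for $a\in\{0,2\}$, define

$$\Gamma_a(\kappa)=\max_{i+j\le a}\big|\mathbb E[z^iz'^jg(z)g(z')]\big|.$$

Let $\omega$ be one coordinate of a uniform unit vector in $\mathbb R^{d-r}$. Given $\varepsilon$, put

$$\bar\Gamma_a=\sup_{0\le v\le\varepsilon^2}\mathbb E\big[\Gamma_a(\kappa_v)\mathbf 1\{|\kappa_v|\le1/2\}\big],\qquad\kappa_v=v+(1-v)\omega.$$

**Lemma 3.** *Let Assumption 1 hold, with $1\le r\le d/2$, $0<\varepsilon\le1/2$ and $T\ge1$. There are absolute constants $c,C>0$ such that every instance of Algorithm 2 satisfies*

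$$\mathbb P\Big(\max_{t\le T}\mathrm{ov}_t>\varepsilon\Big)\le C\sqrt{T\Delta},\qquad\Delta=\bar\Gamma_0+\frac{\bar\Gamma_2}{d\varepsilon^2}+\frac{5^re^{-cd\varepsilon^2}}{\varepsilon^2}.$$

**Proof** *Orthonormal frames.* We construct $U_t\in\mathbb R^{d\times r}$ with orthonormal columns such that $W_t$ equals $U_t$ times a matrix determined by the observations. Start with $U_0=W_0(W_0^\top W_0)^{-1/2}$, which is uniformly distributed and independent of the initial transcript.

Write $x_t=U_t\zeta_t+\chi_te_t$, where $\chi_t\ge0$ and $e_t$ is a unit vector orthogonal to $U_t$. We reveal $o_t=(y_t,\zeta_t,\chi_t)$ to the method, which determines the new entries of its transcript. The columns of $W_{t+1}$ have known coordinates in the frame $[U_t,e_t]$ and span at most $r$ dimensions. We may therefore take $U_{t+1}=[U_t,e_t]Q_t$, where $Q_t\in\mathbb R^{(r+1)\times r}$ has orthonormal columns and depends only on the initial transcript and $o_0,\dots,o_t$.

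Put $\mu_t=U_t^\top\theta$ and $Z_t=\theta\cdot e_t$. Then $\mathrm{ov}_t\le\|\mu_t\|$ and $\mu_{t+1}=Q_t^\top(\mu_t,Z_t)$. By induction,

$$\mu_t=\Lambda_t(\mu_0,Z_0,\dots,Z_{t-1}), \tag{17}$$

where $\Lambda_t$ has $r$ orthonormal rows and is determined by $Q_0,\dots,Q_{t-1}$.

Given $\mu_t=\mu$, consider the following reference law. The label $y$ is a uniform sign, $\zeta\sim N(0,I_r)$, $\chi^2$ is chi-squared with $d-r$ degrees of freedom, and $Z=\sqrt{1-\|\mu\|^2}\,\omega$. All four are independent. Conditionally on the past, the true law of $(o_t,Z_t)$ has density $1+yg(z)$ relative to this law, where $z=\mu\cdot\zeta+\chi Z$. Define

$$A=\mathbb E_\omega\,g(z),\qquad B=\mathbb E_\omega[Zg(z)].$$

Let $\mathsf a$ and $\mathsf b$ be the suprema of $\mathbb EA^2$ and $\mathbb EB^2$ under the reference law, over $\|\mu\|\le\varepsilon$.

*Second moments.* Let $\nu,\nu'$ be independent and uniform on the sphere of radius $\sqrt{1-\|\mu\|^2}$ in $\mathbb R^{d-r}$. Let $x'$ be a standard Gaussian vector in that space, with $\chi=\|x'\|$. Put $z=\mu\cdot\zeta+\nu\cdot x'$ and $z'=\mu\cdot\zeta+\nu'\cdot x'$. Then

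$$\mathbb EA^2=\mathbb E[g(z)g(z')],\qquad\mathbb E[\chi^2B^2]=\mathbb E[(\nu\cdot x')(\nu'\cdot x')g(z)g(z')].$$

Given $\nu,\nu'$, the variables $z,z'$ are standard Gaussians. Their correlation $\kappa$ has the law of $\kappa_v$ with $v=\|\mu\|^2$.

The event $|\kappa|>1/2$ has probability at most $Ce^{-cd}$, and on it both conditional expectations are at most one. If $|\kappa|\le1/2$, the conditional mean of $(\nu\cdot x')(\nu'\cdot x')$ given $z,z'$ is a quadratic polynomial whose coefficients are bounded by an absolute constant. Finally, $|B|\le1$ and $\mathbb P(\chi^2<d/4)\le e^{-cd}$. Hence

$$\mathsf a\le\bar\Gamma_0+Ce^{-cd},\qquad\mathsf b\le C\bar\Gamma_2/d+Ce^{-cd}. \tag{18}$$

*A comparison process.* Keep the same initialization and the same rule for $Q_t$, but draw every $o_t$ independently from the reference law. Then draw $Z_t$ with the following density relative to its reference law:

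$$\pi=\begin{cases}\dfrac{1+yg(z)}{1+yA},&|A|\le1/2,\\[2mm]1,&|A|>1/2.\end{cases}$$

Thus $\pi\le4$, and the conditional mean $\bar Z_t$ of $Z_t$ satisfies $|\bar Z_t|\le2|B|$.

For fixed $o_t$, consider $\mathbb E_\omega(\sqrt{1+yg(z)}-\sqrt\pi)^2$. If $|A|\le1/2$, it equals $(\sqrt{1+yA}-1)^2\le A^2$. Otherwise it is at most $3\le12A^2$. While $\|\mu_t\|\le\varepsilon$, the two transition laws therefore have Hellinger affinity at least $1-6\mathsf a$.

Stop both processes at the first time $\tau$ with $\|\mu_\tau\|>\varepsilon$. Integrating the rounds in reverse order shows that the stopped laws up to time $T$ have affinity at least $1-6T\mathsf a$. Their total variation distance is thus at most $\sqrt{12T\mathsf a}$.

*Exit in the comparison process.* Now the observations can be generated in advance. Condition on all of them and on the initial transcript, so that every $\Lambda_t$ is fixed. Put

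$$X_t=\Lambda_t(\mu_0,Z_0-\bar Z_0,\dots,Z_{t-1}-\bar Z_{t-1}).$$

Since $\pi\le4$, each $Z_i$ has conditional tails $\mathbb P(|Z_i|>u)\le8e^{-du^2/4}$. The variables $Z_i-\bar Z_i$ are therefore sub-Gaussian martingale differences with variance proxy $C/d$. The vector $\mu_0$ is centered and sub-Gaussian with variance proxy $1/d$.

For every unit vector $v$, the vector $\Lambda_t^\top v$ has norm one. Hence $v\cdot X_t$ is sub-Gaussian with variance proxy $C/d$. A $1/2$-net of the unit sphere in $\mathbb R^r$ gives

$$\mathbb P\Big(\max_{t\le T}\|X_t\|>\varepsilon/2\Big)\le(T+1)5^re^{-cd\varepsilon^2}. \tag{19}$$

Now remove the conditioning. In the comparison process, $o_i$ is independent of $(\mu_0,\dots,\mu_i)$. Therefore $\mathbb E\sum_{i<\min\{\tau,T\}}\bar Z_i^2\le4T\mathsf b$. By Markov's inequality, this sum exceeds $\varepsilon^2/4$ with probability at most $16T\mathsf b/\varepsilon^2$.

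By (17), we have $\|\mu_t\|\le\|X_t\|+(\sum_{i<t}\bar Z_i^2)^{1/2}$. So $\tau\le T$ requires one of the last two events. In the true process, it follows that

$$\mathbb P(\tau\le T)\le\sqrt{12T\mathsf a}+\frac{16T\mathsf b}{\varepsilon^2}+(T+1)5^re^{-cd\varepsilon^2}.$$

By (18), this is at most $C\sqrt{T\Delta}+CT\Delta$. Since a probability is at most one, the lemma follows. ■

**Theorem 3.** *Let Assumptions 1 and 2 hold, and put $\bar r=\max\{r,\sqrt d\}$. There are an absolute constant $C_0$ and a constant $C_k$ depending only on $k$ such that, for every $\theta$, every $T\ge1$ and every instance of Algorithm 2,*

$$\mathbb P\Big(\max_{t\le T}\mathrm{ov}_t>\sqrt{C_0\bar r/d}\Big)\le C_k\sqrt{T(\bar r/d)^k}.$$

**Proof** Put $\varepsilon^2=C_0\bar r/d$, with $C_0\ge1$ large enough that $5^re^{-cd\varepsilon^2}\le e^{-\sqrt d}$. If $\varepsilon>1/2$, the claim is trivial for large $C_k$. Otherwise $r\le d/4$, and Lemma 3 applies.

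By (2), $\Gamma_0(\kappa)\le|\kappa|^k$. If $i+j\le2$, then one of $i,j$ is at most one. The corresponding function $z^ig(z)$ or $z^jg(z)$ is orthogonal to all polynomials of degree less than $k-1$. Hence $\Gamma_2(\kappa)\le C|\kappa|^{k-1}$.

For $a\ge2$, we have $\|\omega\|_{L^a}\le\sqrt{2a/d}$. Since $\varepsilon^2\ge d^{-1/2}$, Minkowski's inequality gives $\bar\Gamma_0\le C_k\varepsilon^{2k}$ and $\bar\Gamma_2\le C_k\varepsilon^{2k-2}$. Using $d\varepsilon^4\ge1$ and $\sqrt d\,e^{-\sqrt d}\le C_kd^{-k/2}$, we obtain $\Delta\le C_k\varepsilon^{2k}$. ■

For $r\le\sqrt d$ and $T=o(d^{k/2})$, every stored direction thus has correlation $O(d^{-1/4})$ with $\theta$, with probability tending to one. The exponent $k/2$ agrees with the statistical-query bound (Damian et al., 2024). It is also the exponent reached in the regression version of the model by smoothed SGD, which is a linear method (Damian et al., 2023).

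At fixed accuracy, Theorems 1 and 3 show that pbSGD saves a factor

$$\Omega\Big(\frac{(d/s^2)^{k/2-1}}{\log^2d}\Big)$$

in samples over every linear method with $r\le\sqrt d$. For fixed $s$, the exponent of $d$ is unbounded as $k$ grows.

## 5. An Exponential Separation

The Powerball function is not smooth at zero, so its Fourier transform decays only polynomially. This allows it to detect rapidly oscillating links, of the kind studied by Shamir (2018).

**Theorem 4.** *Let Assumption 1 hold with $g(z)=\sin(\sqrt d\,z)$, and let $\theta$ be a standard basis vector. Fix $\gamma\in[0,1)$ and $0<\varepsilon\le1/2$.*

*(i) Run (3) on the loss (4) with $b=\alpha=1$ and $w_0=0$. Take $T=\lceil C_\gamma d^{2+\gamma}/\varepsilon^2\rceil$, for a suitable constant $C_\gamma$, and $0<\eta\le\beta/(10\sqrt{dT^3})$. With probability at least $0.9$, we have $(w_T\cdot\theta)^2/\|w_T\|^2\ge1-\varepsilon^2$.*

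*(ii) There are absolute constants $c,C>0$ such that every instance of Algorithm 2 with $r\le c\varepsilon^2d$ and $T\le e^{c\varepsilon^2d}$ satisfies*

$$\mathbb P\Big(\max_{t\le T}\mathrm{ov}_t>\varepsilon\Big)\le C\varepsilon^{-1}e^{-c\varepsilon^2d}.$$

**Proof** (i) For $0\le\gamma<1$, the improper integral $I_\gamma=\int_0^\infty p^{-1-\gamma}\sin p\,dp$ is finite and positive. By scaling,

$$\sigma_\gamma(z)=I_\gamma^{-1}\int_0^\infty p^{-1-\gamma}\sin(pz)\,dp,$$

and the partial integrals are bounded by a constant times $|z|^\gamma$. Dominated convergence gives, for standard Gaussian $z$,

$$\upsilon:=\mathbb E[g(z)\sigma_\gamma(z)]=\frac1{2I_\gamma}\int_0^\infty\frac{e^{-(p-\sqrt d)^2/2}-e^{-(p+\sqrt d)^2/2}}{p^{1+\gamma}}\,dp.$$

The integrand is nonnegative. Restricting it to $[\sqrt d,\sqrt d+1]$ shows that $\upsilon\ge c_\gamma d^{-(1+\gamma)/2}$.

Let $\tilde w_t=\eta\sum_{i<t}y_i\sigma_\gamma(x_i)$. The vector $\tilde w_T/(\eta T)$ has mean $\upsilon\theta$ and total variance at most $d/T$. For large $C_\gamma$, it lies within $\varepsilon\upsilon$ of its mean with probability at least $0.99$. It then has the required angle with $\theta$.

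Moreover, $\mathbb E(\tilde w_t\cdot x_t)^2\le\eta^2T^2d$. With probability at least $0.99$, we thus have $|\tilde w_t\cdot x_t|<\beta$ for all $t<T$. On this event the neuron is always active, so $w_t=\tilde w_t$ for all $t\le T$.

(ii) The expectations defining $\Gamma_0$ and $\Gamma_2$ are fixed linear combinations of derivatives of order at most two of the characteristic function $\exp(-(p^2+2\kappa pq+q^2)/2)$, evaluated at $p,q\in\{\pm\sqrt d\}$. For $|\kappa|\le1/2$, they are at most $Cde^{-d/2}$. If $r$ is at most a small constant times $\varepsilon^2d$, this gives $\Delta\le C\varepsilon^{-2}e^{-c'\varepsilon^2d}$ for an absolute $c'>0$. Apply Lemma 3 and take $c\le c'/3$. ■

## 6. Conclusion

This paper showed that the Powerball function provides a form of acceleration that one-pass linear methods with small memory cannot imitate, whatever momentum, variance reduction or learning rate they use. On sparse single-index classification, pbSGD needs $\widetilde O(ds^{k-2})$ samples, whereas those methods need $\Omega(d^{k/2})$. For a periodic link the gap is exponential. The gain comes from the bias of the powered stochastic gradient, whose higher Hermite components carry a strong signal where the true gradient is almost zero.

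The results concern Gaussian inputs and features that are sparse in the coordinates on which the transform acts. They leave open the cases of several passes and several hidden directions, and whether the gain survives when the transform is applied to a variance-reduced estimator.
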